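# Detecting latent variables in sparse Gaussian graphical models: optimal rates and exact minimax power

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

Ren and Zhou (2012), discussing the latent variable graphical model of Chandrasekaran, Parrilo and Willsky (2012a), asked how weak the latent variables can be if they are still to be discovered from data. The question concerns every use of a sparse Gaussian graphical model, because the meaning of an edge changes when common causes have been left out. Estimation in this model has been studied by Meng, Eriksson and Hero (2014) and Ren et al. (2015), among others. This paper is about the decision that precedes estimation: whether latent variables are present at all.

Let $X_1,\dots,X_n$ be independent $N(0,\Sigma)$ vectors in $\mathbb R^p$. With $r$ latent variables, the concentration matrix is $\Omega=\Sigma^{-1}=S-L$, where $S$ describes the conditional graph and $L\succeq0$ has rank $r$. Fix constants $M,c_0\ge2$. The sparse part belongs to the class

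$$
\mathcal U(s)=\{S: M^{-1}I\preceq S\preceq MI,\ \text{each row has at most } s \text{ nonzero entries}\}.\tag{1}
$$

Let $P_L$ be the projection onto the range of $L$. We write $\mathcal A(s,r,\sigma)$ for the set of matrices $\Omega=S-L$ with $S\in\mathcal U(s)$, $L\succeq0$ of rank $r$, and

$$
\Omega\succeq M^{-1}I,\qquad \max_i(P_L)_{ii}\le c_0r/p,\qquad \lambda_r(\Sigma L)\ge\sigma .\tag{2}
$$

The second condition is the incoherence of Candès and Recht (2009). It is implied by the condition on eigenvectors in Ren and Zhou (2012). The nonzero eigenvalues of $\Sigma L$ are the signal-to-noise ratios of the latent directions, and they are within a factor $M$ of those of $L$. We assume no irrepresentability condition, no bound on matrix $l_1$ norms and no lower bound on the edge weights. The problem is to test

$$
H_0:\Omega\in\mathcal U(s)\qquad\text{against}\qquad H_1:\Omega\in\mathcal A(s,r,\sigma).\tag{3}
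$$

The available results give the following.

1. The conditions of Chandrasekaran, Parrilo and Willsky (2012a), as translated by Ren and Zhou, include $n\sigma^2\gtrsim s^6p$.
2. Ren and Zhou (2012) recover the rank once $n\sigma^2\gtrsim p$, provided that $s\lesssim\sqrt{p/\log p}$, all edges are strong and the entries of $L$ are small. They state that this order is optimal for the rank. Peng and Shen (2026) prove a lower bound of the same order for recovering the inertia of $L$.
3. Optimal tests are known when the null covariance is specified, possibly up to scale [Cai and Ma (2013), Onatski, Moreira and Hallin (2014)]. Farnè (2026) studies detection limits for a factor in a covariance model with sparse links.

The sample size needed to decide whether latent variables are present is raised as an open question in Section 3 of Chandrasekaran, Parrilo and Willsky (2012b). We show that it can be polynomially smaller than $p/\sigma^2$. For $r\le p^{2/3}$ and $s\le p^{1/3}$ it is $\Psi/\sigma^2$ up to logarithmic factors, where

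$$
\Psi=\min\Big\{\frac{ps}{r},\ \frac{p}{r^{2/3}}\Big\}+s^2.\tag{4}
$$

If also $r\ge\sqrt p$, this holds for every $s=o(p/r)$. When the term $p/r^{2/3}$ is in force, we obtain the exact answer. The largest power that a test of level $\alpha$ can guarantee is

$$
\Phi(\mu_p-z_\alpha)+o(1),\qquad \mu_p=\frac{r\sigma^3}{\sqrt6}\Big(\frac np\Big)^{3/2},\tag{5}
$$

where $\Phi$ is the standard normal distribution function and $z_\alpha=\Phi^{-1}(1-\alpha)$. Theorem 3 gives the precise statement, including one range of degrees that remains open.

The exponent $2/3$ has a simple explanation. Unknown variances absorb the first spectral moment of $L$, and unknown weak edges absorb the second. A sparse graph cannot absorb the third, and the optimal test counts signed triangles in the residual covariance.

Signed triangles were introduced for random geometric graphs by Bubeck et al. (2016), and Mao and Wee (2026) prove their exact optimality in that setting. Our statistics are centered versions of the cycle counts of Kong and Valiant (2017). The lower bound uses moment matching [Lepski, Nemirovski and Spokoiny (1999)] and the fact that sparse signals can imitate extra noise [Comminges et al. (2021)]. Its main new step is to trade the latent variables, one at a time, for sparse perturbations, in such a way that only the triangle count is affected.

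All limits are taken as $p\to\infty$, with $n,s,r,\sigma$ depending on $p$. We always assume

$$
sr=o(p),\qquad 0<\sigma\le1/20.\tag{6}
$$

The first condition is the usual one for identifiability. We put $\ell=\log p$. Constants $C,c$ depend at most on $M$ and $c_0$, and $\ell^C$ is an absolute power of $\ell$. For matrices, $\|\cdot\|$ is the spectral norm and $\|\cdot\|_k$ is the Schatten $k$-norm, so $\|\cdot\|_2$ is the Frobenius norm. For vectors and tensors, $|\cdot|$ is the Euclidean norm and $|\cdot|_1$ is the $l_1$ norm.

## 2. Latent variable detection consistency

We first estimate $S$, then construct the tests, and then prove that they are optimal. Two standard inequalities are used repeatedly. If $\hat\Sigma$ is the sample covariance of $m$ observations and $B$ is a fixed matrix, then with probability at least $1-2e^{-y}$,

$$
|\langle\hat\Sigma-\Sigma,B\rangle|\le C\big(\|B\|_2\sqrt{y/m}+\|B\|\,y/m\big).\tag{7}
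$$

See Vershynin (2018), Theorem 6.2.1. If $A_i$ are independent centered symmetric $p\times p$ matrices with $\|A_i\|\le b$ and $\|\sum\mathbb EA_i^2\|\le v$, then with probability at least $1-2pe^{-y}$,

$$
\Big\|\sum A_i\Big\|\le C(\sqrt{vy}+by).\tag{8}
$$

See Tropp (2012).

### 2.1. Estimation procedure of $S$

Set aside three subsamples of size $m=\lfloor n/\ell\rfloor$, with sample covariances $\hat\Sigma_1,\hat\Sigma_2,\hat\Sigma_3$, and put $\epsilon=\sqrt{\ell/m}$. The constants $C_1,C_2,C_3$ below are chosen sufficiently large, in this order.

We begin with a columnwise estimator as in Liu and Luo (2015), followed by the bias correction of Janková and van de Geer (2015):

$$
\hat b_j\in\arg\min_{|b|_1\le M\sqrt s}\Big\{\tfrac12b^T\hat\Sigma_1b-e_j^Tb+C_1\epsilon|b|_1\Big\},\qquad
Y_{ij}=e_i^T\hat b_j+e_j^T\hat b_i-\hat b_i^T\hat\Sigma_2\hat b_j .
$$

Let $\tilde S_{ij}=Y_{ij}\mathbf 1\{|Y_{ij}|>C_2\epsilon\}$. If a row of $\tilde S$ has more than $s$ nonzero entries, or if $\lambda_{\min}(\tilde S)<1/(2M)$, we *stop* and reject $H_0$.

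The matrix $\tilde S$ is computable in polynomial time and suffices for degrees up to about $p^{1/4}$. For larger degrees we refine it by a minimum distance step in the manner of Yatracos (1985). Let $\mathcal V$ consist of the matrices $(\tilde S+A)^{-1}$, where $A$ is symmetric, has at most $2s$ nonzero entries per row, and satisfies $|A_{ij}|\le2C_2\epsilon$.

Put $\lambda_0=\ell\sqrt s\,\epsilon$. For each $\lambda=2^j\lambda_0\le s\epsilon$, $j\ge0$, let $\mathcal N_\lambda\subset\mathcal V$ be a smallest $\lambda$-net in spectral norm. For $V,V'\in\mathcal N_\lambda$, replace each eigenvalue $v$ of $V-V'$ by $\operatorname{sign}(v)\mathbf 1\{|v|>3\lambda\}$, and let $\mathcal B_\lambda$ be the set of resulting matrices. With $a_\lambda=\ell ps^2\epsilon^4/\lambda^2$, define $\hat S^{-1}$ as a minimizer over $\mathcal V$ of

$$
Q(V)=\max_{\lambda}\max_{B\in\mathcal B_\lambda}\Big\{\lambda|\langle\hat\Sigma_3-V,B\rangle|-\tfrac14\lambda^2\|B\|_2^2-C_3a_\lambda\Big\}.\tag{9}
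$$

If $\lambda_0>s\epsilon$, take $\hat S=\tilde S$.

**Proposition 1.** *Suppose that $n\sigma^2\ge\ell^3s^2$. The following holds with probability tending to one, uniformly over $H_0$ (where $L=0$) and $H_1$. The procedure does not stop under $H_0$. Whenever it does not stop, $\|\hat S-S\|=o(1)$ and*

$$
\|\hat S-S\|_k\le\nu_k+o(\|L\|_k),\qquad \nu_k=\ell^2p^{1/k}\sqrt{s/n},\qquad k=2,3,4.\tag{10}
$$

*The same is true of $\tilde S$, with $\nu_k$ multiplied by $s^{1/2-1/k}$.*

**Proof.** The assumption gives $s\epsilon=o(\sigma)$. Write $d_j=L_{jj}$, so that $|Le_j|^2\le Md_j$. All events below have probability tending to one.

*Entrywise error.* By (7), every entry of $(\hat\Sigma_1-\Sigma)S$ is at most $C_1\epsilon/4$ in absolute value. By Theorem 1 of Raskutti, Wainwright and Yu (2010),

$$
h^T\hat\Sigma_1h\ge c|h|^2-C\epsilon^2|h|_1^2\qquad\text{for all } h.
$$

Take $h=\hat b_j-Se_j$. The vector $Se_j$ is feasible, so $|h|_1\le2M\sqrt s$ and $\epsilon^2|h|_1^2=o(\epsilon|h|_1)$. Let $J$ be the support of $Se_j$. Comparing objective values and using $\Sigma S=I+\Sigma L$, we obtain

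$$
c|h|^2\le\tfrac12C_1\epsilon|h|_1+C\sqrt{d_j}\,|h|+C_1\epsilon(|h_J|_1-|h_{J^c}|_1)\le C(\sqrt s\,\epsilon+\sqrt{d_j})|h|.
$$

Hence $|\hat b_j-\Omega e_j|^2\le C(s\epsilon^2+d_j)$. We also have

$$
Y_{ij}-\Omega_{ij}=-(\hat b_i-\Omega e_i)^T\Sigma(\hat b_j-\Omega e_j)-\hat b_i^T(\hat\Sigma_2-\Sigma)\hat b_j .
$$

Apply (7) conditionally on the first subsample, and use $|L_{ij}|\le d_i+d_j$. This gives

$$
|Y_{ij}-S_{ij}|\le C_2(\epsilon+d_i+d_j)\qquad\text{for all } i,j.\tag{11}
$$

Under $H_0$, the support of $\tilde S$ is therefore contained in that of $S$, and $\|\tilde S-S\|\le Cs\epsilon$. So the procedure does not stop.

*Error of $\tilde S$.* Suppose that the procedure has not stopped. Then $\tilde S-S=\Delta_0+\Delta_1$, where both matrices are symmetric with at most $2s$ nonzero entries per row, and

$$
|\Delta_{0,ij}|\le2C_2\epsilon,\qquad |\Delta_{1,ij}|\le C_2(d_i+d_j).
$$

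From $\|\Delta_0\|\le Cs\epsilon$ and $\|\Delta_0\|_2^2\le Cps\epsilon^2$ we get $\|\Delta_0\|_k^k\le Cps^{k-1}\epsilon^k$.

Write $\Delta_1=DB+BD$, where $D=\operatorname{diag}(d_i)$ and $B$ is symmetric, with bounded entries and the support of $\Delta_1$. The inequality $\operatorname{tr}(DB^2D)^{k/2}\le\operatorname{tr}(D^k(B^2)^{k/2})$ for $k\ge2$ [Araki (1990)] gives

$$
\|DB\|_k^k\le\|B\|^{k-2}\sum_id_i^k(B^2)_{ii}\le Cs^{k-1}\sum_id_i^k .
$$

By Hölder's inequality, $d_i^k\le(L^k)_{ii}(P_L)_{ii}^{k-1}$. Therefore

$$
\|\Delta_1\|_k\le C(sr/p)^{1-1/k}\|L\|_k=o(\|L\|_k),\qquad\|\Delta_1\|\le Csr/p=o(1).\tag{12}
$$

This proves the claims for $\tilde S$.

*Size of the nets.* We use random sparsification, as in Achlioptas and McSherry (2007). Fix $A$ as in the definition of $\mathcal V$, and put $\gamma=c\lambda^2/(s\epsilon\ell)$. For large $p$ we have $\gamma\ge2C_2\epsilon$. Independently for $i\le j$, let $A'_{ij}=A'_{ji}$ equal $\gamma\operatorname{sign}(A_{ij})$ with probability $|A_{ij}|/\gamma$, and zero otherwise.

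By (8) and Markov's inequality, some realization has at most $Cps\epsilon/\gamma$ nonzero entries and satisfies $\|A'-A\|\le C(\sqrt{s\epsilon\gamma\ell}+\gamma\ell)$. For small $c$, this is an arbitrarily small multiple of $\lambda$. Inversion is Lipschitz on the matrices concerned. Counting the possible $A'$ thus gives

$$
\log|\mathcal N_\lambda|\le C\ell^2ps^2\epsilon^2/\lambda^2=Cma_\lambda .
$$

*Error of $\hat S$.* By (7) and a union bound,

$$
|\langle\hat\Sigma_3-\Sigma,B\rangle|\le C(\|B\|_2\sqrt{a_\lambda}+a_\lambda)\qquad\text{for all }\lambda\text{ and }B\in\mathcal B_\lambda .
$$

The matrix $V_1=(S+\Delta_1)^{-1}$ belongs to $\mathcal V$, and $\|\Sigma-V_1\|_2\le C\|L\|_2$ by (12). Since $\lambda\le1$, it follows that $Q(\hat S^{-1})\le Q(V_1)\le C\|L\|_2^2$. Thus $G=\hat S^{-1}-V_1$ satisfies

$$
\lambda\langle G,B\rangle\le\tfrac12\lambda^2\|B\|_2^2+C(a_\lambda+\|L\|_2^2),\qquad B\in\mathcal B_\lambda .
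$$

Choose the $B$ generated by net points within $\lambda$ of $\hat S^{-1}$ and $V_1$. Then $\|B\|_2^2=\operatorname{rank}B$ and $\langle G,B\rangle\ge(3\lambda-2\lambda)\operatorname{rank}B$. By Weyl's inequality,

$$
\#\{i:|\lambda_i(G)|>5\lambda\}\le\operatorname{rank}B\le C\Big(\frac{\ell ps^2\epsilon^4}{\lambda^4}+\frac{\|L\|_2^2}{\lambda^2}\Big).\tag{13}
$$

The definition of $\mathcal V$ also gives $\|G\|\le Cs\epsilon$ and $\|G\|_2^2\le Cps\epsilon^2$. Use the last bound for eigenvalues of size at most $C\lambda_0$, and sum (13) over the $O(\ell)$ values of $\lambda$. For $k=3,4$ this yields

$$
\|G\|_k^k\le C\ell^{k-2}ps^{k/2}\epsilon^k+C(s\epsilon)^{k-2}\|L\|_2^2 .
$$

The last term is $o(\|L\|_k^k)$, because the nonzero eigenvalues of $L$ are at least $\sigma/M$. Finally, $\|\hat S-S\|_k\le C\|G\|_k+\|\Delta_1\|_k$, and likewise in spectral norm. ∎

### 2.2. Detection procedure of $L$

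For the remaining $N=n-3m$ observations, put $R_a=\hat S^{1/2}X_aX_a^T\hat S^{1/2}-I$ and

$$
T_k=\frac{(N-k)!}{N!}\sum_{a_1,\dots,a_k\text{ distinct}}\operatorname{tr}(R_{a_1}\cdots R_{a_k}).\tag{14}
$$

We define two tests, both of which reject if the procedure has stopped. Otherwise:

- $\phi_1$ rejects if $T_k>\ell^k(\sqrt{p/n}+\nu_k)^k$ for some $k\in\{2,3,4\}$;
- $\phi_2$ rejects if $T_3>z_\alpha\sqrt6\,(p/N)^{3/2}$.

Neither test uses $r$ or $\sigma$. For an $n\times p$ array $Z$ of independent standard normal variables, let

$$
U=\sum_{i<j<k}\ \sum_{a,b,c\text{ distinct}}Z_{ai}Z_{aj}Z_{bj}Z_{bk}Z_{ck}Z_{ci},\qquad
\zeta=\frac{U}{\sqrt{\binom p3n(n-1)(n-2)}}.\tag{15}
$$

**Lemma 1.** *We have $\mathbb E\zeta^2=1$, and $\zeta$ converges in law to $N(0,1)$ as $n,p\to\infty$.*

**Proof.** The terms of $U$ are orthonormal and are indexed by the 6-cycles of the complete bipartite graph $K_{n,p}$. Four cycles contribute to $\mathbb EU^4$ only if they cover every edge an even number of times. They then use at most six vertices on each side.

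If they use twelve vertices, each vertex lies on exactly two cycles, which share both edges at that vertex and hence coincide. These quadruples contribute $(3+o(1))(\mathbb EU^2)^2$. The others contribute $O(n^6p^6(n^{-1}+p^{-1}))$. So $\mathbb E\zeta^4\to3$. In a fixed Wiener chaos this implies asymptotic normality [Nualart and Peccati (2005)]. ∎

Define

$$
\bar\Psi=s^2+\min_{k=2,3,4}\frac{p+sp^{2/k}}{r^{2/k}}.\tag{16}
$$

**Theorem 1.** (a) *If $n\sigma^2\ge\ell^7\bar\Psi$, both error probabilities of $\phi_1$ tend to zero uniformly.*

(b) *Suppose that $s\le\ell^{-5}p^{1/3}$, $n\sigma^2\ge\ell^3s^2$ and $\mu_p\to\mu\in(0,\infty)$. Then $\mathbb E\phi_2\to\alpha$ uniformly over $H_0$, and*

$$
\liminf\ \inf_{H_1}\mathbb E\phi_2\ge\Phi(\mu-z_\alpha).
$$

**Proof.** Condition on the first three subsamples. We may assume that the event of Proposition 1 holds and that the procedure has not stopped.

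Write $R_a=F+W_a$ with $\mathbb EW_a=0$. The matrix $F$ has the same eigenvalues as $\Gamma+\Sigma^{1/2}(\hat S-S)\Sigma^{1/2}$, where $\Gamma=\Sigma^{1/2}L\Sigma^{1/2}\succeq0$. The number $\gamma_k=\|\Gamma\|_k$ is zero under $H_0$ and at least $r^{1/k}\sigma$ under $H_1$. By (10) and Hölder's inequality, with $\delta_k=M\nu_k+o(\gamma_k)$,

$$
\|F\|_k\le\gamma_k+\delta_k,\qquad|\operatorname{tr}F^k-\gamma_k^k|\le(\gamma_k+\delta_k)^k-\gamma_k^k.\tag{17}
$$

Expanding (14) writes $T_k-\operatorname{tr}F^k$ as a sum of fewer than $2^k$ averages, over distinct indices, of kernels

$$
\operatorname{tr}(W_{a_1}F^{m_1}\cdots W_{a_j}F^{m_j}),\qquad j\ge1,\quad \sum m_i=k-j.
$$

We have $\mathbb E\langle W_a,B\rangle^2\le C\|B\|_2^2$ for all $B$. Hence a multilinear form in $W_{a_1},\dots,W_{a_j}$ with coefficient tensor $\mathbf T$ has second moment at most $C|\mathbf T|^2$. Forms with different index sets are uncorrelated. Each average therefore has $L^2$ norm at most

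$$
Cn^{-j/2}|\mathbf T|=Cn^{-j/2}\prod_i\|F^{m_i}\|_2\le C(p/n)^{j/2}\|F\|_k^{k-j}.\tag{18}
$$

Under $H_0$, (17) and (18) give $T_k=O_P((\sqrt{p/n}+\nu_k)^k)$. Under $H_1$, take the minimizing $k$ in (16). The assumption in (a) gives $\ell(\sqrt{p/n}+\nu_k)=o(\gamma_k)$, so $T_k=(1+o_P(1))\gamma_k^k$. This proves (a).

In (b) we have $\nu_3=o(\sqrt{p/n})$ and $n\gtrsim p/r^{2/3}\gg p^{1/3}$. Consider any sequence of parameters. If $\gamma_3/\sqrt{p/n}\to\infty$, the argument above shows that the power tends to one. Passing to subsequences, we may thus assume $\gamma_3=O(\sqrt{p/n})$. Then

$$
\operatorname{tr}F^3=\gamma_3^3+o((p/n)^{3/2}),\qquad\|F^2\|_2=O(p/n),\qquad\|F\|_2\le p^{1/6}\|F\|_3=O(p^{2/3}n^{-1/2}).
$$

By the first bound in (18), the terms with $j=1,2$ are $o_P((p/n)^{3/2})$.

For $j=3$, write $W_a=(I+F)^{1/2}(Z_aZ_a^T-I)(I+F)^{1/2}$ with $Z_a$ standard normal. Replacing $I+F$ by $I$ changes the coefficient tensor of the kernel by $O(p\|F\|_2)=o(p^{3/2})$. Deleting the terms of the trace with a repeated coordinate changes it by $O(p)$. What remains is $6U/\{N(N-1)(N-2)\}$, with $U$ based on $N$ rows. Consequently

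$$
\frac{T_3}{\sqrt6\,(p/N)^{3/2}}=\frac{\gamma_3^3}{\sqrt6\,(p/N)^{3/2}}+\zeta+o_P(1).
$$

Lemma 1 and $N/n\to1$ complete the proof. ∎

**Remark 1.** If $s\le\ell^{-5}p^{1/4}$, the value of $\nu_3$ for $\tilde S$ is also $o(\sqrt{p/n})$, and $k=2,3$ attain the minimum in (16) up to a constant. Theorem 1 then holds with $\tilde S$ in place of $\hat S$, and both tests run in polynomial time.

### 2.3. Lower bounds for detecting $L$

Let $f_\Omega$ be the joint density of the $n$ observations, and let $\partial_A$ denote differentiation in $\Omega$ in direction $A$. For a pair $e=\{i,j\}$ with $i\ne j$, put $E_e=e_ie_j^T+e_je_i^T$, and let $\mathcal D=\sum_e\partial_{E_e}^2$. Let $u$ be uniform on $\{\pm p^{-1/2}\}^p$, and define

$$
w=(1+\ell^{-1})\sigma,\qquad t=\frac w{1+w},\qquad x=w\sqrt{n/p},\qquad\rho=r^{-1/3}p^{-1/20}.
$$

In the next two lemmas we assume

$$
r\le p^{2/3},\qquad n\ge p^{3/10},\qquad x\to0,\qquad rx^3=O(1).\tag{19}
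$$

Call $\Omega$ *regular* if $\|\Omega-I\|\le1/2$ and $|\operatorname{tr}(\Omega-I)|+\|\Omega-I\|_2^2\le\rho p$. The first lemma splits the effect of one more latent variable into a triangle count and the differential operator

$$
\mathcal L=-\frac{w-w^2}{p}\partial_I+\frac{w^2}{2p^2}(\partial_I^2+\mathcal D)-\frac{w^3}{6p^3}(\partial_I^3+3\partial_I\mathcal D+6p\,\partial_I^2).\tag{20}
$$

This operator does not depend on $\Omega$, and each of its terms involves at most one edge.

**Lemma 2.** *Let $\zeta$ be computed from $Z_a=\Omega^{1/2}X_a$, $a\le n$. Uniformly over regular $\Omega$,*

$$
\frac{\mathbb E_uf_{\Omega-tuu^T}}{f_\Omega}=1+\frac{\mathcal Lf_\Omega}{f_\Omega}+\frac{x^3}{\sqrt6}\,\zeta+o(1/r)\qquad\text{in }L^2(f_\Omega).
$$

**Proof.** Write $f=f_\Omega$ and $\Sigma=\Omega^{-1}$. Norms of functions are taken in $L^2(f)$. Regularity gives $\|\Sigma\|\le2$, $|\operatorname{tr}\Sigma-p|\le2\rho p$ and $\|\Sigma-I\|_2^2\le4\rho p$. Note also that $\rho p\ge1$.

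Let $K_k(A_1,\dots,A_k)$ be the derivative of the density with respect to the covariance, in the directions $\Sigma A_1\Sigma,\dots,\Sigma A_k\Sigma$, divided by $f$. By the heat equation, it is the projection of

$$
\prod_{j=1}^k\Big(\frac12\sum_aZ_a^T\Sigma^{1/2}A_j\Sigma^{1/2}Z_a\Big)
$$

onto the Hermite polynomials of degree $2k$. For a form with coefficient tensor $\mathbf C$, this projection has norm at most $\sqrt{(2k)!}\,|\mathbf C|$. Extending $K_k$ linearly to tensors, we get

$$
\|K_k(\mathbf T)\|\le Cn^{k/2}|\mathbf T|,\qquad k\le3.\tag{21}
$$

*Expansion of the likelihood ratio.* Put $\delta=u^T\Sigma u-1$ and $\kappa=w/(1-w\delta)$. Then $(\Omega-tuu^T)^{-1}=\Sigma+\kappa\Sigma uu^T\Sigma$, so

$$
f_{\Omega-tuu^T}/f=\sum_{k\ge0}\kappa^kH_k(u),\qquad H_k(u)=K_k(uu^T,\dots,uu^T)/k!.
$$

Two likelihood ratios of this form have inner product $\{1-\kappa\kappa'(u^T\Sigma u')^2\}^{-n/2}$. Hence

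$$
\langle H_k(u),H_k(u')\rangle=\binom{n/2+k-1}{k}(u^T\Sigma u')^{2k}.
$$

For fixed $u$, we have $\mathbb E_{u'}(u^T\Sigma u')^{2k}\le\min\{(2k-1)!!\,(4/p)^k,\,4^k\}$. For any function $\chi(u)$, the inequality $2\chi(u)\chi(u')\le\chi(u)^2+\chi(u')^2$ now gives

$$
\|\mathbb E_u\chi H_k\|^2\le\mathbb E\chi^2\cdot\begin{cases}(12n/p)^k,&k\le n,\\ 16^k,&k>n.\end{cases}\tag{22}
$$

We have $|\delta|\le1$ and $\mathbb E\delta^2\le(\operatorname{tr}\Sigma/p-1)^2+2\|\Sigma-I\|_2^2/p^2\le C\rho^2$. Since $\delta$ is a quadratic polynomial in independent signs, $\mathbb E\delta^4\le C\rho^4$. Moreover,

$$
\kappa=w+w^2\delta+O(w^3\delta^2),\qquad\kappa^k=w^k+O(w^{k+1}|\delta|)\quad(k=2,3),\qquad|\kappa|\le2w\le\tfrac18.
$$

Applying (22) term by term, we obtain

$$
\frac{\mathbb E_uf_{\Omega-tuu^T}}f=1+\mathbb E_u[(w+w^2\delta)H_1+w^2H_2]+w^3\mathbb E_uH_3+O(x\rho^2+x^2\rho+x^4+2^{-n}).
$$

*The first two orders.* Write $uu^T=p^{-1}(I+\sum_e\xi_eE_e)$. The signs $\xi_e$ are centered and uncorrelated. The product of three of them has mean one if the edges form a triangle, and mean zero otherwise.

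The first two terms of the last display are the second order Taylor polynomial, in $w$, of its left side. Computing the same polynomial from $t=w-w^2+O(w^3)$ shows that it equals

$$
1+\frac1f\Big\{-\frac{w-w^2}p\partial_I+\frac{w^2}{2p^2}(\partial_I^2+\mathcal D)\Big\}f.
$$

*The third order.* The same moments give

$$
w^3\mathbb E_uH_3=\frac{w^3}{6p^3}\Big\{K_3(I,I,I)+3\sum_eK_3(I,E_e,E_e)\Big\}+\frac{w^3}{p^3}K_3(\mathbf T_\triangle),\tag{23}
$$

where $\mathbf T_\triangle=\frac16\sum_{i,j,k\text{ distinct}}E_{ij}\otimes E_{jk}\otimes E_{ki}$. By the chain rule,

$$
\begin{aligned}
\partial_A^2f/f&=K_2(A,A)+2K_1(A\Sigma A),\\
-\partial_A^3f/f&=K_3(A,A,A)+6K_2(A,A\Sigma A)+6K_1(A\Sigma A\Sigma A).
\end{aligned}
$$

Polarizing the second identity gives

$$
-\frac{\partial_I\mathcal Df}f=\sum_e\big\{K_3(I,E_e,E_e)+2K_2(I,E_e\Sigma E_e)+2K_2(E_e,\Sigma E_e+E_e\Sigma)\big\}+2K_1(G),
$$

with $G=\sum_e(\Sigma E_e\Sigma E_e+E_e\Sigma^2E_e+E_e\Sigma E_e\Sigma)$.

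For symmetric $B$ we have $\sum_eE_eBE_e=(\operatorname{tr}B)I+B-2\operatorname{diag}B$. Thus $\|G\|\le Cp$ and $\|\sum_eE_e\Sigma E_e-pI\|\le C\rho p$. The tensor $\sum_eE_e\otimes(\Sigma E_e+E_e\Sigma)$ has norm $O(p)$. In the following expression the two copies of $6pK_2(I,I)$ cancel, and (21) gives

$$
-\frac{(\partial_I^3+3\partial_I\mathcal D+6p\,\partial_I^2)f}f=K_3(I,I,I)+3\sum_eK_3(I,E_e,E_e)+O(np^2\rho+n^{1/2}p^{3/2}).
$$

So the first term of (23) equals the contribution of the last term of (20), up to $O(x^2\rho+x/p)$.

Finally, view $\mathbf T_\triangle$ as an element of $(\mathbb R^p)^{\otimes6}$. It has norm $O(p^{3/2})$ and is invariant under signed permutations of the coordinates. Applying a matrix $B$ in one slot therefore multiplies its norm by $\|B\|_2/\sqrt p$. Hence replacing $\Sigma^{1/2}$ by $I$ in all six slots changes $K_3(\mathbf T_\triangle)$ by $O(\sqrt\rho\,(np)^{3/2})$. Deleting the terms with a repeated sample index changes it by $O(np^{3/2})$ and leaves $U$. Thus

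$$
\frac{w^3}{p^3}K_3(\mathbf T_\triangle)=\frac{x^3}{\sqrt6}\zeta+O\big(x^3(\sqrt\rho+n^{-1/2})\big).
$$

Since $x=O(r^{-1/3})$, $x\to0$ and $r^{1/3}\rho\to0$, every error term is $o(1/r)$. ∎

Fix a test $\phi$. Let $g(\Omega)=\int\phi f_\Omega$ for $\Omega\succ0$, and $g(\Omega)=0$ otherwise. The next lemma realizes $\mathcal L$ by sparse perturbations. Put $q=\lceil\ell^2\rceil$, and let $\mathcal E$ be the set of matrices $yI+zE_e$ with $|y|\le(np)^{-1/2}$ and $|z|\le n^{-1/2}$. For a signed measure, $\|\cdot\|$ denotes total variation.

**Lemma 3.** *The following hold for all $\Omega$ with $\|\Omega-I\|\le1/2$.*

(a) *On $\mathcal E$, the function $A\mapsto g(\Omega+A)$ is within $C2^{-q}$ of its Taylor polynomial of degree $q$.*

(b) *There is a signed measure $\Lambda$ on $\mathcal E$, not depending on $\Omega$, such that*

$$
\int d\Lambda=0,\qquad\int A\,d\Lambda=-\frac{w-w^2}pI,\qquad\int g(\Omega+A)\,d\Lambda=\mathcal Lg(\Omega)+o(1/r),
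$$

*and, for every pair $i\ne j$,*

$$
|\Lambda|\{A_{ij}\ne0\}\le\ell^Cx^2/p,\qquad|\Lambda|\{y\ne0\}\le\ell^C(x+px^3),\qquad\|\Lambda\|\le\ell^Cp.\tag{24}
$$

**Proof.** For complex symmetric $A$ with $\|A\|_2\le5/\sqrt n$, the analytic continuation of the density satisfies

$$
\int|f_{\Omega+A}|=\det(I+B^2)^{n/4}\le e^{n\|B\|_2^2/4}\le C,
$$

where $B=(\Omega+\operatorname{Re}A)^{-1/2}(\operatorname{Im}A)(\Omega+\operatorname{Re}A)^{-1/2}$. For $A\in\mathcal E$, Cauchy's estimate for $\xi\mapsto g(\Omega+\xi A)$ on $|\xi|\le2$ proves (a).

By Markov's polynomial inequality, a polynomial $P$ of degree at most $q$ satisfies $\sup|P'|\le(q^2/h)\sup|P|$ on $[-h,h]$. By the Hahn–Banach theorem, $P\mapsto P^{(k)}(0)$ is therefore represented by a signed measure on $[-h,h]$ of total variation at most $(q^2/h)^k$. For $k=0$ we use the point mass at zero.

The operator $\mathcal L$ is a sum of terms $\partial_I^a\partial_{E_e}^{2b}$ with $1\le a+2b\le3$ and coefficients $O((w/p)^{a+2b})$. Represent each term by a product of two such measures, in $y$ and $z$, and let $\Lambda$ be the sum. It represents $\mathcal L$ exactly on polynomials of degree $q$, which gives the first two identities. A term contributes total variation at most $\ell^Cx^a(x^2/p)^b$, which gives (24). The third identity follows from (a). ∎

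**Theorem 2.** *There is an absolute constant $C_*$ such that the following hold for $r\le p^{2/3}$ and every sequence of tests $\phi$.*

(a) *If $n\sigma^2\le\ell^{-C_*}\Psi$, then $\inf_{H_1}\mathbb E\phi\le\sup_{H_0}\mathbb E\phi+o(1)$.*

(b) *Suppose that $r\to\infty$, $s\ge\ell^{C_*}r^{1/3}$ and $\mu_p\to\mu\in(0,\infty)$. If $\sup_{H_0}\mathbb E\phi\le\alpha+o(1)$, then*

$$
\limsup\ \inf_{H_1}\mathbb E\phi\le\Phi(\mu-z_\alpha).
$$

**Proof.** In Steps 1–3 we assume (19).

*Step 1: a path of priors.* Let $\bar\Lambda$ be the sum of $|\Lambda|$ and its reflection through the origin. Let $\Pi$ be the law of $-tuu^T$, and put $\pi=p^{-3}$. Take two independent i.i.d. sequences $(A_j^0)$ and $(A_j^1)$ with laws

$$
\pi\bar\Lambda+(1-2\pi\|\Lambda\|)\delta_0
\qquad\text{and}\qquad
\pi(\bar\Lambda-\Lambda)+\pi\Pi+(1-2\pi\|\Lambda\|-\pi)\delta_0,
$$

where $\delta_0$ is the point mass at zero. Both are probability measures, and their difference is $\pi(\Pi-\delta_0-\Lambda)$.

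Call a draw from $\Pi$ a *spike*, and let $\tau$ be the index of the $r$th spike. Then $\mathbb E(\pi\tau)=r$ and $\operatorname{Var}(\pi\tau)\le r$. With $J=\lceil\ell r/\pi\rceil$, define

$$
\Omega_j=I+\sum_{i\le j\wedge\tau}A_i^1+\sum_{j\wedge\tau<i\le J}A_i^0,\qquad B_j=\Omega_{j-1}-A_j^0,\qquad\beta_j=\mathbb Eg(\Omega_j).
$$

*Step 2: the path stays in the model.* Let $\mathsf U$ be the $p\times r$ matrix of the first $r$ spike directions. By Vershynin (2018), Theorem 4.6.1, with probability at least $1-2e^{-\ell^2}$,

$$
\|\mathsf U^T\mathsf U-I\|\le C(\sqrt r+\ell)/\sqrt p.\tag{25}
$$

In each $\Omega_j$ or $B_j$, write the sum of the increments other than spikes as $\bar yI+\Delta$, where $\Delta$ has zero diagonal. Whatever the value of $\tau$, this is one of at most $(J+1)^2$ fixed sums of independent matrices. Each summand has mean $0$ or $\pi(w-w^2)I/p$.

By (24), the expected number of increments affecting a given row of $\Delta$ is at most $\ell^Crx^2$. Since $n\ge px^2$, the variance parameter of $\Delta$ in (8) is at most $\ell^Crx^2/n\le\ell^Cr/p$. Similarly,

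$$
\operatorname{Var}\bar y\le\ell^Cr(x+px^3)/(np)\le\ell^Cr^{2/3}/p.
$$

Apply the scalar and matrix Bernstein inequalities and a union bound. With probability at least $1-e^{-c\ell^2}$, all these sums satisfy

$$
\|\Delta\|^2\le\ell^C\Big(\frac rp+\frac1n\Big)=o(\rho),\qquad|\bar y|\le\ell^C\Big(\frac rp+\frac{r^{1/3}}{\sqrt p}\Big)=o(\rho),
$$

and each row of $\Delta$ has fewer than $\ell^{C_4}(1+rx^2)$ nonzero entries, for an absolute $C_4$. The comparisons with $\rho$ use $r\le p^{2/3}$ and $n\ge p^{3/10}$. Since also $r=o(\rho p)$, all $\Omega_j$ and $B_j$ are regular on this event and (25).

Assume now that

$$
s\ge\ell^{C_4}(1+rx^2).\tag{26}
$$

Then $\Omega_0\in\mathcal U(s)$ on the same event. We have $\mathbb P(\tau>J)\le1/\ell$. If $\tau\le J$, then $\Omega_J=S-L$ with $S\in\mathcal U(s)$, $\|S-I\|=o(1/\ell)$ and $L=t\mathsf U\mathsf U^T$. By (25), $L$ has rank $r$ and $(P_L)_{ii}\le2r/p$. The nonzero eigenvalues of $S^{-1}L$ are $t(1+o(1/\ell))$, so those of $\Omega_J^{-1}L$ are $w(1+o(1/\ell))\ge\sigma$. Hence

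$$
\beta_0\le\sup_{H_0}\mathbb E\phi+o(1),\qquad\beta_J\ge\inf_{H_1}\mathbb E\phi-o(1).\tag{27}
$$

*Step 3: the change in power.* If $\tau<j$, then $\Omega_j=\Omega_{j-1}$. Otherwise $\Omega_j=B_j+A_j^1$ and $\Omega_{j-1}=B_j+A_j^0$. The pair $(B_j,\mathbf 1\{\tau\ge j\})$ is independent of $(A_j^0,A_j^1)$. Therefore

$$
\beta_j-\beta_{j-1}=\pi\,\mathbb E\Big[\mathbf 1\{\tau\ge j\}\Big\{\mathbb E_ug(B_j-tuu^T)-g(B_j)-\int g(B_j+A)\,d\Lambda\Big\}\Big].
$$

Let $h(\Omega)=\int\phi\zeta f_\Omega$ for regular $\Omega$, and $h(\Omega)=0$ otherwise. Then $|h|\le1$, and Lemmas 2 and 3 give

$$
\beta_j-\beta_{j-1}=\frac{\pi x^3}{\sqrt6}\,\mathbb E[\mathbf 1\{\tau\ge j\}h(B_j)]+\varepsilon_j,\tag{28}
$$

where

$$
\sum_j|\varepsilon_j|\le\mathbb E(\pi\tau)\cdot o(1/r)+J\pi p^2e^{-c\ell^2}=o(1).
$$

In particular,

$$
\sum_j|\beta_j-\beta_{j-1}|\le rx^3+o(1).\tag{29}
$$

*Step 4: proof of (b).* Here $rx^3/\sqrt6\to\mu$. Thus (19) holds, and (26) holds if $C_*>C_4$. Let $\psi=\Phi'\circ\Phi^{-1}$, which extends to a continuous concave function on $[0,1]$. For regular $\Omega$ and any real $z$,

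$$
h(\Omega)\le z\,g(\Omega)+\mathbb E(\zeta-z)_+ .
$$

By Lemma 1, the last expectation converges, uniformly in $z$, to its value for a standard normal variable. Minimizing over $z$ gives $h\le\psi\circ g+o(1)$ uniformly. Since $\mathbb P(A_j^0\ne0)=o(1)$, Jensen's inequality yields

$$
\mathbb Eh(B_j)\le\psi(\beta_{j-1})+o(1).
$$

Replacing $\mathbf 1\{\tau\ge j\}$ in (28) by $\mathbf 1\{j\le r/\pi\}$ costs at most $x^3\mathbb E|\pi\tau-r|\le x^3\sqrt r=o(1)$ in total. Hence

$$
\beta_j-\beta_{j-1}\le\frac{\pi x^3}{\sqrt6}\,\psi(\beta_{j-1})\,\mathbf 1\{j\le r/\pi\}+\varepsilon_j',\qquad\sum_j|\varepsilon'_j|=o(1).
$$

Fix $\eta>0$, divide by $\max\{\psi(\beta_{j-1}),\eta\}$, and sum over $j$. The increments tend to zero uniformly and have bounded total variation by (29). So

$$
\int_{\beta_0}^{\beta_J}\frac{dv}{\max\{\psi(v),\eta\}}\le\mu+o(1).
$$

Let $p\to\infty$ and then $\eta\to0$. Since $(\Phi^{-1})'=1/\psi$, we obtain $\limsup\beta_J\le\Phi(\Phi^{-1}(\alpha)+\mu)$. With (27), this proves (b).

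*Step 5: proof of (a) when $s^2\le\Psi/2$.* A test can discard observations, so in proving (a) we may take $n=\lfloor\ell^{-C_*}\Psi/\sigma^2\rfloor$. Since $\Psi\ge p/r\ge p^{1/3}$, we then have $n\ge p^{3/10}$. In the present case,

$$
rx^2\le C\ell^{-C_*}\min(s,r^{1/3}).
$$

Thus (19) holds and $rx^3\to0$. If $s\ge\ell^{C_*/2}$ and $C_*$ is large, then (26) holds, and (27) and (29) prove the claim.

If $s<\ell^{C_*/2}$, then $rx^2\to0$ and no edges are needed. By (22) at $\Omega=I$, the mixture with covariance $I+wuu^T$ has likelihood ratio $1+(w/p)K_1(I)+O(x^2+2^{-n})$. The covariance $(1+w/p)I$ has the same expansion, because its likelihood ratio has squared norm

$$
(1-w^2/p^2)^{-np/2}=1+\|(w/p)K_1(I)\|^2+O(x^4).
$$

Adding a positive semidefinite matrix to both covariances amounts to adding independent noise, and cannot increase total variation. Replace the $r$ spikes one at a time. The mixture with covariance $I+w\mathsf U\mathsf U^T$ is then within total variation $Cr(x^2+2^{-n})=o(1)$ of the law with covariance $(1+rw/p)I$. The latter belongs to $H_0$. By (25), the former belongs to $H_1$ with probability tending to one.

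*Step 6: proof of (a) when $s^2>\Psi/2$.* Now $\sigma\sqrt n\le2\ell^{-C_*/2}s$ and $s^2\ge p^{1/3}/2$. Choose $r$ disjoint blocks of $b=\lfloor p/r\rfloor$ coordinates. Let $L$ have entries $a=2\sigma/b$ within each block and zero elsewhere. It has $r$ eigenvalues equal to $2\sigma$, and $(P_L)_{ii}\le2r/p$.

We have $a\le n^{-1/2}$, because $s=o(b)$. As in Lemma 3, the functional $P\mapsto P(-a)-P(0)$ on polynomials of degree $q$ is represented by a signed measure $\nu$ on $[-n^{-1/2},n^{-1/2}]$ with $\|\nu\|\le aq^2\sqrt n$. For large $C_*$, this gives $b\|\nu\|\le s/\ell$. Let $\bar\nu$ be the sum of $|\nu|$ and its reflection. The probability measures

$$
\pi_0=\frac{\delta_0+\bar\nu}{1+2\|\nu\|},\qquad\pi_1=\frac{\delta_{-a}+\bar\nu-\nu}{1+2\|\nu\|}
$$

have the same first $q$ moments, and both are centered.

Let $\Omega^{(i)}$ be symmetric with unit diagonal, independent off-diagonal entries of law $\pi_i$ within blocks, and zeros elsewhere. With probability tending to one, both $\Omega^{(0)}$ and $\Omega^{(1)}+L$ have at most $s$ nonzero entries per row.

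Consider any such matrix in which each within-block off-diagonal entry has law $\pi_0$, $\pi_1$ or $\delta_0$. Its variance parameter in (8) is at most

$$
b(a^2+2\|\nu\|/n)\le C(b^{-1}+q^2n^{-1/2}).
$$

It is therefore within $o(1)$ of $I$ with probability at least $1-e^{-c\ell^2}$. So $\Omega^{(0)}$ belongs to $H_0$ and $\Omega^{(1)}$ to $H_1$, with probability tending to one. Replace the entries one at a time. By Lemma 3(a) and the matching moments, $\mathbb Eg$ changes in total by at most $Cp^2(2^{-q}+e^{-c\ell^2})=o(1)$. ∎

### 2.4. Optimal rate and exact power

Let $\mathcal R$ be the smallest possible sum of the two worst-case error probabilities in (3). Let $\beta^*(\alpha)$ be the supremum of the worst-case power over all tests of level $\alpha\in(0,1)$.

**Theorem 3.** *Assume (6) and $r\le p^{2/3}$. There is an absolute constant $C_*$ such that the following hold.*

(a) *If $n\sigma^2\le\ell^{-C_*}\Psi$, then $\mathcal R\to1$. If $n\sigma^2\ge\ell^{C_*}\Psi$, then $\mathcal R\to0$, provided that $s$ is outside the range*

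$$
p^{1/3}<s<\min\{(p/r)^{2/3},\ p^{1/2}r^{-1/4}\}.\tag{30}
$$

*This range is empty when $r\ge\sqrt p$.*

(b) *Suppose that $r\to\infty$, $\mu_p\to\mu\in(0,\infty)$ and*

$$
\ell^{C_*}r^{1/3}\le s\le\ell^{-C_*}\min\{p^{1/3},\ p^{1/2}r^{-1/3}\}.
$$

*Then $\beta^*(\alpha)\to\Phi(\mu-z_\alpha)$, and the triangle test $\phi_2$ attains this limit.*

**Proof.** For (a), by Theorems 1(a) and 2(a) it suffices to check that $\bar\Psi\le C\Psi$ outside (30). The term $k=2$ in (16) is at most $2ps/r$. The term $k=3$ is $p/r^{2/3}+s(p/r)^{2/3}$. Its second summand is at most $p/r^{2/3}$ if $s\le p^{1/3}$, and at most $s^2$ if $s\ge(p/r)^{2/3}$. If $s\ge p^{1/2}r^{-1/4}$, the term $k=4$ is at most $2s^2$.

In (b) we have $n\sigma^2\asymp p/r^{2/3}\ge\ell^{2C_*}s^2$, so Theorems 1(b) and 2(b) both apply. To obtain level at most $\alpha$, use $\phi_2$ with any smaller nominal level and let that level increase to $\alpha$. ∎

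**Remark 2.** Take $r=\sqrt p$ and $\sigma$ constant. The rank procedure of Ren and Zhou (2012) requires $n\gtrsim p$. With an empty graph, Theorem 3(a) shows that detection needs $n=p^{1/2}$ up to logarithmic factors. With an unknown graph of degree $s=p^{1/5}$, the sample size for power $\beta>\alpha$ is

$$
n=(1+o(1))\,\{6(z_\alpha+\Phi^{-1}(\beta))^2\}^{1/3}\,\sigma^{-2}p^{2/3},
$$

and a polynomial time test attains it. This expression does not involve $s$. Once the graph has enough edges to hide the second moment, further edges cost nothing throughout the range of Theorem 3(b).

**Remark 3.** For bounded $r$, both $\Psi$ and $\bar\Psi$ are of order $p+s^2$ for every degree. Up to logarithmic factors, the detection threshold is then $\sigma=\sqrt{p/n}+s/\sqrt n$. A consistent rank estimator gives a consistent test. So when weak edges are allowed, no procedure can extend the rate $\sqrt{p/n}$ of Ren and Zhou (2012) to degrees exceeding $\sqrt p$ by more than a power of $\log p$.

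## 3. Concluding remarks and further questions

The condition $\sigma\gtrsim\sqrt{p/n}$ describes when a single latent variable becomes visible. Many latent variables can be detected together far below this level, even when the graph is unknown and its edges are too weak to be recovered. In the range of Theorem 3(b) the threshold is $r^{-1/3}\sqrt{p/n}$, and counting triangles is optimal down to the constant.

Several questions remain. In the range (30) our bounds need not match. Apart from logarithms, they differ there by a factor of at most $\min(r^{1/6},p^{1/6}r^{-1/3})\le p^{1/18}$. We have not determined the logarithmic factors attached to $ps/r$ and $s^2$. The lower bounds assume $r\le p^{2/3}$ and are proved for the incoherence condition in (2), while Theorem 1 needs no such restriction on $r$ and also covers the stronger incoherence condition of Ren and Zhou. Finally, the refinement (9) is an exhaustive search, and we do not know whether the power (5) can be attained in polynomial time for $p^{1/4}\ll s\ll p^{1/3}$.
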